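# Why Does the Graph Transfer Bound Hold? An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2026) bound the change in a graph model's output between two graphs by two sampling errors and a mismatch between the generating graphons. For message-passing models, their proof imports an operator-Lipschitz theorem for spectral filters, which rests on Fourier analysis. We give a shorter, self-contained proof of the full result. The idea is to write a filter as $h(t)=h(0)+t\,g(t)$. The factor $g$ can be compared one eigenvector at a time, and the factor $t$ makes these comparisons summable, because the squared eigenvalues of a graphon sum to at most one. Only eigenfunction expansions and Cauchy–Schwarz are needed. The constants are explicit, and the argument also covers some nonsmooth filters that are not operator Lipschitz.

## 1. Introduction

A graph foundation model applies one backbone to graphs of many sizes and origins, so it is natural to ask how far its outputs on two such graphs can differ. The main theorem of Zhu et al. (2026, Theorem 4.11, stated formally as Theorem C.3) answers this for dense graphs. If the positional encodings (PEs) are stable, the output gap is at most a constant times $\varepsilon_1+\varepsilon_{\rm gra}+\varepsilon_2$. The outer terms compare each graph with its graphon, and the middle term compares the two graphons.

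The difficult step is the estimate
$$\|h(T)-h(T')\|\le C_h\|T-T'\| \tag{1}$$
for a spectral filter $h$ and two operators that need not commute. Both sides use the operator norm, and $C_h$ must not depend on the graph size. Zhu et al. cite (1) from Maskey et al. (2023) as a fact about arbitrary self-adjoint operators.

However, the theorem never compares two arbitrary operators. *Each of its three comparisons has a graphon on at least one side.* We show that in this situation (1) takes a few lines.

**Our contributions.** (i) We prove (1) directly whenever one operator comes from a graphon, with $C_h=\|h'\|_\infty+\frac12\operatorname{Lip}(h')$. (ii) We deduce the transfer theorem for both backbones by comparing the network outputs only once, without intermediate transfer theorems or Wasserstein couplings. (iii) We show that the same proof allows filters with corners away from zero.

## 2. Related Work

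**Graphon Transferability.** Ruiz et al. (2020) and Keriven et al. (2020) study graph convolutions through continuous limits. Maskey et al. (2023, Theorem 5.6 of the arXiv version) obtain a linear operator-norm bound for filters with Lipschitz derivative, using the Fourier coefficients of the filter. Zhu et al. (2026) build their decomposition on that bound, and theirs is the only earlier proof of the decomposition that we know. Our induction over layers is the standard one, used in both of the last two papers.

**Functions of Perturbed Operators.** A Lipschitz function need not satisfy (1) for all self-adjoint operators; the absolute value is a counterexample (Kato, 1973). Aleksandrov and Peller (2016) survey the functions that do. In the Hilbert–Schmidt norm, Lipschitz continuity suffices, by a theorem of Birman and Solomyak. That theorem does not directly give what we need, since it puts an $L^2$ distance between kernels on the right. Every unweighted graph is at $L^2$ distance exactly $\frac12$ from the constant graphon $\frac12$, however small the operator distance is.

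**Closest Arguments.** Our single-eigenvector inequality (7) is known. It is the main step in the Parseval proof of the Birman–Solomyak theorem given by Bach et al. (2025, Proposition 2.4). Levie et al. (2021) use a version of it for graph filters, and their resulting operator-norm bounds contain the square root of the number of modes. Step 3 of Appendix A.1 could also be deduced from the inequality $\|g(N)X-Xg(M)\|_{\rm HS}\le\operatorname{Lip}(g)\|NX-XM\|_{\rm HS}$ for normal $N,M$ (Kittaneh, 1985), although we prove it directly.

What we add is to apply (7) to the quotient $(h(t)-h(0))/t$ instead of $h$. This replaces the mode count by the $L^2$ norm of the graphon.

## 3. Preliminaries

### 3.1 Notations

**Kernels and graphons.** A *kernel* is a bounded symmetric measurable function $W:[0,1]^2\to\mathbb R$. A *graphon* is a kernel with values in $[0,1]$. We set $T_Wf(u)=\int_0^1W(u,v)f(v)\,dv$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or kernel, and the $L^2\to L^2$ norm of an operator.

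We use the spectral theorem in its textbook form: $L^2([0,1])$ has an orthonormal basis $(e_i)$ with $T_We_i=\lambda_ie_i$ and
$$\sum_i\lambda_i^2=\|W\|^2 . \tag{2}$$
For a graphon this sum is at most $1$. A filter acts by $h(T_W)e_i=h(\lambda_i)e_i$, so $\|h(T_W)\|\le\|h\|_\infty$.

**Graphs.** A graph $G$ is given by a symmetric shift $\Delta\in\mathbb R^{n\times n}$, with its nodes in any chosen order. Split $[0,1]$ into $n$ equal intervals $P_i$. The step kernel $W_G$ equals $n\Delta_{ij}$ on $P_i\times P_j$. We identify node signals with step functions, on which $T_{W_G}$ acts as $\Delta$. We do not require $W_G$ to take values in $[0,1]$.

**Message-passing Backbone.** On a kernel $W$ with input $x_0=x$, the network computes
$$x_\ell^j=\rho\Big(\sum_k m_\ell^{jk}\,h_\ell^{jk}(T_W)\,x_{\ell-1}^k\Big),\qquad \ell=1,\dots,L.$$
Its output $\Phi_W(x)=x_L$ has $d$ channels.

**Set Backbone.** The set model is $F_\theta(x)=\rho_\theta\big(\int_0^1\phi_\theta(x(u))\,du\big)$. This is DeepSets applied to the distribution of the tokens $x(u)$.

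**Relabelings.** Let $\pi$ be an invertible measure-preserving map of $[0,1]$, and let $W^\pi(u,v)=W(\pi(u),\pi(v))$. The map $Uf=f\circ\pi$ is orthogonal, preserves integrals and commutes with pointwise maps. Also $T_{W^\pi}=UT_WU^{-1}$, and hence $h(T_{W^\pi})=Uh(T_W)U^{-1}$. Relabeling therefore preserves all our norms, and
$$F_\theta(x\circ\pi)=F_\theta(x),\qquad \Phi_{W^\pi}(x\circ\pi)=\Phi_W(x)\circ\pi . \tag{3}$$

### 3.2 Positional Encodings

A PE assigns a vector-valued token function $t_W$ to a graphon, and a step function $t_G$ to a graph. *Eig-PE* lists unit eigenfunctions for the $k$ lowest eigenvalues. *Proj-PE* projects a readout $r$ with $\|r\|\le B$ onto their span.

Signs and readouts are carried along under relabeling, so that $t_{W^\pi}=t_W\circ\pi$. This convention is implicit in Zhu et al., whose final triangle inequality requires it.

## 4. Theoretical Results

We first state the filter estimate and then the transfer theorem. Their complete proofs are in Appendix A.

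### 4.1 Filters are Stable at Graphons

**Lemma 4.1 (Filter stability).** *Let $W,W'$ be kernels whose operators have norm at most $\Gamma$. Suppose $h(t)=h(0)+t\,g(t)$ with $g$ Lipschitz on $[-\Gamma,\Gamma]$. Then*
$$\|h(T_W)-h(T_{W'})\|\le\big(\|g\|_\infty+\operatorname{Lip}(g)\,\|W\|\big)\,\|T_W-T_{W'}\| .$$

The constant involves only one of the two kernels. Every filter with Lipschitz derivative has the required form, with
$$g(t)=\int_0^1h'(st)\,ds,\qquad \|g\|_\infty\le\|h'\|_\infty,\qquad \operatorname{Lip}(g)\le\tfrac12\operatorname{Lip}(h'). \tag{4}$$

### 4.2 Transferability Between Graphs

The following conditions are Assumptions B.1 and B.3 of Zhu et al.

**Assumption 4.2 (Set backbone).** The maps $\rho_\theta$ and $\phi_\theta$ have Lipschitz constants $L_\rho$ and $L_\phi$.

**Assumption 4.3 (Message-passing backbone).**

- The activation $\rho$ is $1$-Lipschitz.
- All graph and graphon operators involved have norm at most $\Gamma$.
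- On $[-\Gamma,\Gamma]$, every filter $h$ has a Lipschitz derivative and satisfies $|h|\le1$.
- The mixing weights satisfy $\sum_k|m_\ell^{jk}|\le M$ for all $\ell,j$.

We define two constants that depend only on the network:
$$C_H=\max_{h\in\{h_\ell^{jk}\}}\Big(\|h'\|_\infty+\tfrac12\operatorname{Lip}(h')\Big),\qquad 
N=\begin{cases}M,&\rho(0)=0,\\ \max\{1,M\}+|\rho(0)|,&\text{otherwise.}\end{cases}$$

**Theorem 4.4 (Error decomposition of Zhu et al., with explicit constants).** *Let $G^{(1)},G^{(2)}$ be graphs of any sizes, let $W^{(1)},W^{(2)}$ be graphons, and let $\pi$ be a relabeling. Put*
$$\varepsilon_i=\|T_{W_{G^{(i)}}}-T_{W^{(i)}}\|,\qquad \varepsilon_{\rm gra}=\|T_{(W^{(1)})^\pi}-T_{W^{(2)}}\|,\qquad \varepsilon=\varepsilon_1+\varepsilon_{\rm gra}+\varepsilon_2 .$$
*Suppose the tokens satisfy*
$$\|t_{G^{(i)}}-t_{W^{(i)}}\|\le C_{\rm PE}\,\varepsilon_i\quad(i=1,2),\qquad \|t_{(W^{(1)})^\pi}-t_{W^{(2)}}\|\le C_{\rm PE}\,\varepsilon_{\rm gra}. \tag{5}$$

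*(a) Under Assumption 4.2,*
$$|F_\theta(t_{G^{(1)}})-F_\theta(t_{G^{(2)}})|\le L_\rho L_\phi\,C_{\rm PE}\,\varepsilon .$$

*(b) Under Assumption 4.3, if $b\ge1$ bounds the norm of each channel of $t_{G^{(2)}}$, then*
$$\big\|\Phi_{W_{G^{(1)}}}(t_{G^{(1)}})\circ\pi-\Phi_{W_{G^{(2)}}}(t_{G^{(2)}})\big\|\le\sqrt d\,N^L\,(C_{\rm PE}+LC_Hb)\,\varepsilon .$$
*For normalized tokens ($b=1$), this is at most $C_\Phi(1+C_{\rm PE})\,\varepsilon$, where $C_\Phi=\sqrt d\,N^L\max\{1,LC_H\}$.*

**Remark 4.5 (Relation to the original statement).** The bounds (5) are hypotheses of the original theorem too. For completeness, Appendix B derives such bounds from spectral gaps.

Zhu et al. normalize the tokens (their Propositions 4.5 and B.4), so their statement is the case $b=1$. This case includes every Eig-PE. When $\rho(0)=0$, our formula for $C_\Phi$ is theirs, with the explicit $C_H$ in place of their unspecified filter constant.

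For an unnormalized Proj-PE we may take $b=\max\{1,B\}$. The constant in Appendix B satisfies $C_{\rm PE}\ge B$, so $b\le1+C_{\rm PE}$. The bound $C_\Phi(1+C_{\rm PE})\varepsilon$ then still holds, with $C_\Phi=\sqrt d\,N^L(1+LC_H)$.

**Remark 4.6 (Nonsmooth filters).** Smoothness enters only through (4). Theorem 4.4 therefore holds whenever each filter has $|h|\le 1$ and a Lipschitz quotient $g$, with $C_H=\max(\|g\|_\infty+\operatorname{Lip}(g))$.

For example, take $\Gamma=1$ and $h(t)=\max\{t-a,0\}$ with $0<a<1$. Then $g(t)=1-a/t$ for $t>a$ and $g(t)=0$ otherwise, so $C_H\le1+1/a$. This filter is an affine function plus $\frac12|t-a|$. By Kato (1973), it does not satisfy (1) for arbitrary operators, so the earlier proof cannot cover it.

## 5. Conclusion

The transfer theorem follows from one factorization of the filter, the triangle inequality and an induction over layers. The table compares the two proofs.

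| Step | Zhu et al. (2026) | This paper |
|---|---|---|
| Filter estimate | Imported from Maskey et al., who use Fourier coefficients | Proved in the three displays (6)–(8) |
| Set backbone | Wasserstein stability (Proposition B.2), then a coupling | One integral inequality |
| Message passing | Induction over layers | The same induction, also allowing $\rho(0)\ne0$ |
| Combining the errors | Three output comparisons, through Theorem B.5 and Lemma 4.10 | One output comparison |

The main saving is in the first row. The standard Fourier proof extends the filter to a periodic function of the same regularity, proves $\sum_n|n\hat h(n)|<\infty$, bounds differences of operator exponentials, and sums the resulting series. None of these steps is needed here.

**Limitations.** Lemma 4.1 needs an $L^2$ bound on one kernel, so it does not reprove (1) for arbitrary operators. Graphons always provide this bound, but limits of sparse graphs may not. We do not revisit the rate at which $\varepsilon_1,\varepsilon_2$ decay with graph size, which is a separate result of Zhu et al. that the decomposition does not use.

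## References

- Aleksandrov, A. B. and Peller, V. V. Operator Lipschitz functions. *Russian Mathematical Surveys* 71, 2016.
- Bach, V., ter Elst, A. F. M., and Rehberg, J. The Birman–Solomyak theorem revisited: a novel elementary proof, generalisation, and applications. arXiv:2511.11058, 2025.
- Davis, C. and Kahan, W. M. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1970.
- Kato, T. Continuity of the map $S\to|S|$ for linear operators. *Proceedings of the Japan Academy* 49, 1973.
- Keriven, N., Bietti, A., and Vaiter, S. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.
- Kittaneh, F. On Lipschitz functions of normal operators. *Proceedings of the AMS* 94:416–418, 1985.
- Levie, R., Huang, W., Bucci, L., Bronstein, M., and Kutyniok, G. Transferability of spectral graph convolutional neural networks. *JMLR* 22, 2021. arXiv:1907.12972.
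- Maskey, S., Levie, R., and Kutyniok, G. Transferability of graph neural networks: an extended graphon approach. *Applied and Computational Harmonic Analysis* 63, 2023. arXiv:2109.10096.
- Ruiz, L., Chamon, L. F. O., and Ribeiro, A. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020. arXiv:2006.03548.
- Zhu, J., Chen, Y., Wang, P., He, Y., Li, P., Akella, A., and Wang, Z. When do graph foundation models transfer? A data-centric theory. *ICML*, 2026. arXiv:2605.29828.

## Appendix A. Main Proofs

### A.1 Proof of Lemma 4.1

Write $T=T_W$, $T'=T_{W'}$, $\delta=\|T-T'\|$ and $K=\operatorname{Lip}(g)$. Let $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$ be complete orthonormal eigensystems of $T$ and $T'$.

**Step 1: factor the filter.** Since $h(t)=h(0)+g(t)\,t$,
$$h(T)-h(T')=g(T')(T-T')+\big(g(T)-g(T')\big)T. \tag{6}$$
The first term has norm at most $\|g\|_\infty\delta$.

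**Step 2: test on one eigenvector.** By Parseval's identity in the basis $(e_j')$,
$$\begin{aligned}\|(g(T)-g(T'))e_i\|^2&=\sum_j\big(g(\lambda_i)-g(\lambda_j')\big)^2\langle e_i,e_j'\rangle^2\\&\le K^2\sum_j(\lambda_i-\lambda_j')^2\langle e_i,e_j'\rangle^2=K^2\|(T-T')e_i\|^2\le K^2\delta^2 .\end{aligned}\tag{7}$$

**Step 3: sum over eigenvectors.** For $f=\sum_ic_ie_i$ we have $Tf=\sum_i\lambda_ic_ie_i$. By (7), Cauchy–Schwarz and (2),
$$\|(g(T)-g(T'))Tf\|\le K\delta\sum_i|\lambda_ic_i|\le K\delta\,\|W\|\,\|f\| . \tag{8}$$
So the second term of (6) has norm at most $K\|W\|\delta$. ∎

### A.2 Proof of Theorem 4.4

Relabel $W_{G^{(1)}}$, $W^{(1)}$ and their tokens by $\pi$. Consider the chain of kernels
$$(W_{G^{(1)}})^\pi,\qquad (W^{(1)})^\pi,\qquad W^{(2)},\qquad W_{G^{(2)}} .$$
Consecutive operators are at distances $\varepsilon_1,\varepsilon_{\rm gra},\varepsilon_2$. Let $T,T'$ be the operators at the two ends, with tokens $x=t_{G^{(1)}}\circ\pi$ and $y=t_{G^{(2)}}$. By (3), it suffices to compare the outputs on $(T,x)$ and $(T',y)$. Adding the three bounds in (5) gives $\|x-y\|\le C_{\rm PE}\,\varepsilon$.

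**Proof of (a).**
$$|F_\theta(x)-F_\theta(y)|\le L_\rho L_\phi\int_0^1|x(u)-y(u)|\,du\le L_\rho L_\phi\|x-y\|\le L_\rho L_\phi C_{\rm PE}\,\varepsilon .$$

**Proof of (b).** Each consecutive pair in the chain contains a graphon, whose $L^2$ norm is at most $1$. Apply Lemma 4.1 to each pair with that graphon as $W$, use (4), and add. For every filter $h$ of the network this gives
$$\|h(T)-h(T')\|\le C_H\,\varepsilon .$$

Let $x_\ell,y_\ell$ be the features at layer $\ell$, and write $\|z\|_*=\max_j\|z^j\|$ for the largest channel norm. We use $|\rho(s)|\le|\rho(0)|+|s|$ and the identity
$$h(T)f-h(T')f'=h(T)(f-f')+(h(T)-h(T'))f'.$$
With Assumption 4.3, these give
$$\|y_\ell\|_*\le|\rho(0)|+M\|y_{\ell-1}\|_*,\qquad \|x_\ell-y_\ell\|_*\le M\big(\|x_{\ell-1}-y_{\ell-1}\|_*+C_H\,\varepsilon\,\|y_{\ell-1}\|_*\big).$$
Starting from $\|y_0\|_*\le b$ and $\|x_0-y_0\|_*\le C_{\rm PE}\,\varepsilon$, induction yields
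$$\|y_\ell\|_*\le N^\ell b,\qquad \|x_\ell-y_\ell\|_*\le N^\ell\,(C_{\rm PE}+\ell\,C_Hb)\,\varepsilon .$$
Take $\ell=L$ and use $\|z\|\le\sqrt d\,\|z\|_*$. ∎

## Appendix B. Stability of PE

This appendix is not used in the proof of Theorem 4.4. It shows how hypothesis (5) arises from spectral gaps, recovering Lemma 4.8 of Zhu et al. The bounds are special cases of the classical theorem of Davis and Kahan (1970), and we claim no novelty for them.

Here we index eigenvalues by the min–max formula
$$\lambda_j(T)=\inf_{\dim E=j}\ \max_{f\in E,\ \|f\|=1}\langle f,Tf\rangle .$$
For a kernel operator, these numbers list the negative eigenvalues in increasing order with multiplicity, followed by zeros if that list is finite. The formula shows that $|\lambda_j(T)-\lambda_j(T')|\le\|T-T'\|$. Eigenfunctions of a step kernel with nonzero eigenvalue are step functions, so the next statement covers graph tokens as well.

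**Proposition B.1 (PE stability).** *Let $W$ be a graphon and $W'$ a kernel. Put $\lambda_j=\lambda_j(T_W)$, and suppose $\delta=\|T_W-T_{W'}\|<\gamma/2$.*

*(a) If $\lambda_{\ell+1}-\lambda_\ell\ge\gamma$ for all $\ell\le k$, then Eig-PE satisfies $\|t_W-t_{W'}\|\le\sqrt{8k}\,\delta/\gamma$ for a suitable choice of the signs in $t_{W'}$.*

*(b) If $\lambda_{k+1}-\lambda_k\ge\gamma$, then Proj-PE with a common readout satisfies $\|t_W-t_{W'}\|\le2B\delta/\gamma$.*

*Proof.* Write $T=T_W$, $T'=T_{W'}$ and $\lambda_j'=\lambda_j(T')$. In both cases $\lambda_k\le-\gamma$ and $\lambda_k'<0$, so the first $k$ min–max values of each operator are eigenvalues.

(a) Fix $\ell\le k$ and choose the sign of $e'_\ell$ so that $c=\langle e_\ell,e_\ell'\rangle\ge0$. Every other eigenvalue of $T'$ is at distance at least $\gamma/2$ from $\lambda_\ell$. Expanding as in (7),
$$\delta^2\ge\|(T-T')e_\ell\|^2\ge(\gamma/2)^2(1-c^2).$$
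Hence $\|e_\ell-e_\ell'\|^2=2(1-c)\le2(1-c^2)\le8\delta^2/\gamma^2$. Now sum over $\ell$.

(b) Let $P,Q$ be the rank-$k$ spectral projectors of $T,T'$, and let $s=\|(I-Q)P\|$. Choose a unit vector $v\in\operatorname{ran}P$ with $P(I-Q)Pv=s^2v$, and put $w=(I-Q)v$. Then $\|w\|=s$ and $Pw=s^2v$. Since $Q$ commutes with $T'$ and $P$ commutes with $T$,
$$\delta s\ge\langle w,(T'-T)v\rangle=\langle w,T'w\rangle-s^2\langle v,Tv\rangle\ge(\lambda'_{k+1}-\lambda_k)s^2\ge\tfrac\gamma2s^2 .$$
Thus $s\le2\delta/\gamma$. As $\lambda_{k+1}-\lambda_k'\ge\gamma/2$ as well, the same argument gives $\|Q(I-P)\|=\|(I-P)Q\|\le2\delta/\gamma$. Finally,
$$\|(P-Q)r\|^2=\|(I-Q)Pr\|^2+\|Q(I-P)r\|^2\le(2\delta/\gamma)^2\big(\|Pr\|^2+\|(I-P)r\|^2\big)\le(2B\delta/\gamma)^2 .$$
∎

The signs in (a) can be chosen successively along the chain in Appendix A.2, so the three bounds in (5) are compatible. In (b) we have $\gamma\le|\lambda_k|\le1$, so $C_{\rm PE}=2B/\gamma\ge B$, as used in Remark 4.5.
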